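# Minimax Estimation of Splicing Points in Actuarial Loss Distributions from Aggregated Claims

Claude

*Autonomous unpublished manuscript*

**Abstract**

A splicing point, understood as a jump in the claim size density, can be estimated from individual claims with an error smaller than $n^{-1/2}$. This paper determines what remains possible when each of $n$ records is the total of a known number $m\ge2$ of independent non-negative claims. The density is a step, with size bounded away from zero and location in a known interval, plus an unknown function from a $\beta$-Hölder ball of sufficiently large radius on the half-line. No condition is placed on moments or on the zeros of the characteristic function. For $\beta\ge1$, the minimax rate is $n^{-(\beta+1)/(2\beta+2m-1)}$. For $1/2<\beta<1$, the minimax exponent is strictly smaller than this formula predicts, and it is found explicitly for every $m$. For $\beta<1/2$, the minimax rate collapses to $(\ln n)^{-1/(1-2\beta)}$, even for totals of two claims. A polynomial rate is attainable if and only if $\beta\ge1/2$. The exponent at $\beta=1/2$ is left open.

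**Keywords:** aggregated claims; convolution root; data transformation; minimax rate; splicing point.

**JEL Classification Codes:** C13; C14; G22.

**MSC 2020 Codes:** 62C20; 62G05; 62G20; 62P05.

## 1 Introduction

A spliced severity model describes attritional and large claims by different laws. The point at which one law gives way to the other enters both the price of an excess-of-loss layer and the capital held against it (see, e.g., Klugman et al., 2019; Reynkens et al., 2017). Funke and Hirukawa (2025a,b) treat this point as the location of a jump in an otherwise unknown density, in the tradition of Chu and Cheng (1996). Their second paper maps the losses to the unit interval in order to enlarge the jump, and obtains an error smaller than $n^{-1/2}$. The parametric benchmark is $1/n$ (Chernoff and Rubin, 1956).

These results need individual claims. Suppose instead that the analyst receives totals, for instance because claims are pooled before they are released. A total of $m\ge2$ claims has a continuous density, so no jump is left for a transformation to enlarge. The splicing point is still identified, since a law on the half-line has at most one $m$th convolution root there. The question is how accurately it can be recovered.

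Two strands of the literature come close to this question. The first locates a jump after blurring by a *known* kernel. Neumann (1997) and Goldenshluger et al. (2006) derive minimax rates for this problem. The second estimates an entire density from sums of its own draws (Linton and Whang, 2002; Meister, 2007; Duval and Kappus, 2017), typically under conditions that keep the characteristic function away from zero. Poisson totals are treated by Buchmann and Grübel (2003). They differ from ours because some records contain a single claim, so that the jump survives.

A jump makes the characteristic function decay roughly like $1/|\omega|$. One might therefore expect the other $m-1$ claims to act as a known blur of order $m-1$. For a $\beta$-smooth background, the results of Goldenshluger et al. (2006) would then suggest the rate $n^{-(\beta+1)/(2\beta+2m-1)}$.

This paper shows that, over Hölder balls of sufficiently large radius and for jumps bounded away from zero, the suggestion is right exactly when $\beta\ge1$. Below that value, the smooth part of the density can imitate a displacement of the jump while leaving the law of the total almost unchanged. For $1/2<\beta<1$ this lowers the minimax exponent, which is determined here for every $m$. The exponent stays bounded away from zero as $\beta\downarrow1/2$. Yet for every $\beta<1/2$ the minimax rate is $(\ln n)^{-1/(1-2\beta)}$, whatever the value of $m\ge2$. The lower bounds cover all estimators, and hence all choices of transformation and kernel.

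Several ingredients come from elsewhere. It is classical that a characteristic function can be changed on separated parts of its support without changing one of its powers (cf. Feller, 1971, Chapter XV). The same ambiguity drives the instability of phase retrieval (Alaifari et al., 2019). Our proofs also use the discrepancy theorem of Spencer (1985), who applied it to trigonometric polynomials, and the moment matching method of Lepski et al. (1999). The new points are that this ambiguity can move a jump within a Hölder class, and that analytic continuation gives a matching limit on how far.

Section 2 defines the estimators. Section 3 gives their convergence rates and the lower bounds. Section 4 concludes, and all proofs are in the Appendix.

The following notation is used. The Fourier transform of $v$ is $\widehat v(\omega)=\int e^{i\omega x}v(x)dx$, and $\|\cdot\|_{L^p}$ is the Lebesgue norm. For $\beta>0$ and $r=\lceil\beta\rceil-1$, the Hölder norm $\|g\|_\beta$ is the largest of $\sup|g^{(j)}|$, $0\le j\le r$, and $\sup_{x\ne y}|g^{(r)}(x)-g^{(r)}(y)|/|x-y|^{\beta-r}$. Positive constants $c,C$ may change from line to line. They depend neither on $n$ nor on the particular density. Finally, $a_n\asymp b_n$ means $c\le a_n/b_n\le C$.

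## 2 Splicing Point Estimation Using Aggregated Data

The claim size density is modelled as
$$f(x)=g(x)+d\,\mathbf 1\{x<t\},\qquad x\ge0. \tag{1}$$
Fix $\beta,L,d_*>0$ and an interval $I_0=[\underline t,\overline t]$ with $0<\underline t<\overline t<\infty$. Let $\mathcal F$ be the class of probability densities (1) with $t\in I_0$, $|d|\ge d_*$ and $\|g\|_\beta\le L$ on $[0,\infty)$. Heavy tails and a positive density at the origin are allowed. Only the totals
$$Y_l=X_{l1}+\dots+X_{lm},\qquad l=1,\dots,n,$$
are observed.

The map $x\mapsto e^{-x}$ sends the data to the unit interval and turns sums into products. Up to scale and reflection, it is the exponential transformation of Funke and Hirukawa (2025b). Consider the complex moments of the transformed variables,
$$\varphi_f(\omega)=\int_0^\infty e^{(i\omega-1)x}f(x)dx,\qquad \Phi_n(\omega)=\frac1n\sum_{l=1}^n e^{(i\omega-1)Y_l}.$$
Then $\mathbb E\Phi_n=\varphi_f^m$.

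The jump of $f$ contributes a term oscillating like $e^{i\omega mt}$ to $(i\omega-1)^m\varphi_f^m$. To extract it, fix a real $C^\infty$ function $\chi$ with support in $[1,2]$ and integral one. For a frequency $W\ge1$ and $\nu\in\{0,1\}$, define the diagnostic functions
$$J_\nu(\Phi;x,W)=\frac1W\int(i\omega-1)^m\Phi(\omega)\,\chi^{(\nu)}(\omega/W)\,e^{-i\omega x}d\omega .$$
Discrepancies are measured by the seminorm
$$\|\Phi\|=\sup_{|\omega|\le n}|\Phi(\omega)|+\max_{\nu=0,1}\ \sup_{x\in mI_0,\ 1\le W\le\sqrt n}W^{1/2-m}|J_\nu(\Phi;x,W)|.$$

Enumerate a countable $L^1$-dense subset of $\mathcal F$, and let $\tilde f$ be its first element with
$$\|\Phi_n-\varphi_{\tilde f}^m\|\le\inf_{f\in\mathcal F}\|\Phi_n-\varphi_f^m\|+1/n .$$
The estimator $\tilde t$ is the splicing point of $\tilde f$. When $\beta\ge1$, one further step removes a logarithmic factor:
$$\hat t=\tilde t-\frac1{mW}\operatorname{Im}\frac{J_1(\Phi_n;m\tilde t,W)}{J_0(\Phi_n;m\tilde t,W)},\qquad W=n^{1/(2\beta+2m-1)}. \tag{2}$$
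If the denominator vanishes, put $\hat t=\tilde t$.

## 3 Convergence Properties of the Splicing Point Estimator

### 3.1 Regularity Conditions

**Assumption 1.** The claims $X_{lj}$ are *i.i.d.* with density $f$. The integer $m\ge2$ is fixed and known.

**Assumption 2.** $f\in\mathcal F$, where $\beta$, $L$, $d_*$ and $I_0$ are fixed and known.

Integrating (1) over $[0,t]$ gives $|d|\le L+1/\underline t$. Hence $f$ and the density $f^{*m}$ of a total are uniformly bounded. Moreover, the modulus of $b:=de^{-t}$ is bounded away from zero and infinity.

### 3.2 Approximation to the Diagnostic Functions

Write $\Xi(u)=\int\chi(v)e^{-iuv}dv$.

**Proposition 1.** *Under Assumptions 1–2, the following hold uniformly over $\mathcal F$.*

*(i) With probability tending to one, $\|\Phi_n-\varphi_f^m\|\le C\sqrt{\ln n/n}$.*

*(ii) If $\beta\ge1$, $|x-mt|\le\underline t/2$ and $u=W(x-mt)$, then*
$$J_\nu(\varphi_f^m;x,W)=b^m(iu)^\nu\,\Xi(u)+O(W^{-\beta}).$$

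For $\beta<1$, higher powers of the transform of $g$ can dominate this remainder. The next two propositions control them. In both, $f_0,f_1\in\mathcal F$ have splicing points $t_0,t_1$ and transforms $\varphi_0,\varphi_1$.

**Proposition 2.** *Let $\beta>1/2$, $n\ge4$, $1\le W\le\sqrt n$ and $\|\varphi_1^m-\varphi_0^m\|\le\varepsilon$. Put*
$$\mathcal E=W^{-\beta}+W^{1-2\beta}\max(1,\varepsilon W^m)^{1-2/m}+\varepsilon W^{m-1/2}. \tag{3}$$
*There are constants $c,C$ such that $\mathcal E\le c$ implies $|t_1-t_0|\le C\mathcal E/W$.*

This bound is void when $\beta\le1/2$. The next one exploits the non-negativity of claims through analytic continuation.

**Proposition 3.** *Let $\|\varphi_1^m-\varphi_0^m\|\le n^{-1/3}$, with $n$ sufficiently large. If $\beta<1/2$, then $|t_1-t_0|\le C(\ln n)^{-1/(1-2\beta)}$. If $\beta=1/2$, then $|t_1-t_0|\le n^{-c}$.*

### 3.3 Rates of Convergence

For $\beta>1/2$, define
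$$\kappa=\begin{cases}\dfrac{\beta+1}{2\beta+2m-1}&\text{if }\beta\ge1,\\[2mm] \dfrac{2\beta}{4\beta+2m-3}&\text{if }\tfrac34\le\beta<1,\text{ or if }\tfrac12<\beta<\tfrac34\text{ and }m=2,\\[2mm] \min\left\{\dfrac{4\beta-1}{8\beta+2},\dfrac1{12(1-\beta)}\right\}&\text{if }\tfrac12<\beta<\tfrac34\text{ and }m=3,\\[2mm] \dfrac\beta m&\text{if }\tfrac12<\beta<\tfrac34\text{ and }m\ge4.\end{cases} \tag{4}$$

**Theorem 1.** *Under Assumptions 1–2, the following hold uniformly over $\mathcal F$.*

*(i) If $\beta\ge1$, then $\hat t-t=O_p(n^{-\kappa})$.*

*(ii) If $\beta>1/2$, then $\tilde t-t=O_p\{n^{-\kappa}(\ln n)^C\}$ for some $C$.*

*(iii) If $\beta<1/2$, then $\tilde t-t=O_p\{(\ln n)^{-1/(1-2\beta)}\}$.*

*(iv) If $\beta=1/2$, then $\tilde t-t=O_p(n^{-c})$ for some $c>0$.*

### 3.4 Minimax Lower Bounds

**Theorem 2.** *Let Assumptions 1–2 hold. There is $L_0=L_0(\beta,d_*,I_0)$ such that, for $L\ge L_0$,*
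$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{f\in\mathcal F}P_f(|T_n-t|\ge\delta_n)\ge\frac14,$$
*where the infimum runs over all estimators based on $Y_1,\dots,Y_n$, in each of the following cases.*

*(i) $\beta>0$ and $\delta_n=c\,n^{-(\beta+1)/(2\beta+2m-1)}$, with $c$ sufficiently small.*

*(ii) $1/2<\beta<1$ and $\delta_n=n^{-\kappa'}$, for any $\kappa'>\kappa$.*

*(iii) $\beta<1/2$ and $\delta_n=c(\ln n)^{-1/(1-2\beta)}$, with $c$ sufficiently small.*

**Remark 1.** For $L\ge L_0$, the two theorems give the exact minimax rate when $\beta\ge1$ or $\beta<1/2$. When $1/2<\beta<1$, they give it up to a factor $n^{o(1)}$. Since $\kappa<1/2$, no estimator is uniformly super-consistent. As $\beta\downarrow1/2$, $\kappa$ tends to $1/3$ for $m=2$ and to $1/(2m)$ for $m\ge3$, so the exponent drops to zero discontinuously.

**Remark 2.** The following heuristic explains the threshold. The totals reveal $\widehat f^{\,m}$. If $\widehat f$ nearly vanishes on both sides of a frequency interval, it can be multiplied there by an $m$th root of unity almost without trace. Because claims are non-negative, such an interval must have length of order $\ell\asymp\ln n$. Near frequency $W$, the Hölder condition permits this change on a fraction of about $W^{1-2\beta}/\ell$ of the spectrum. Imitating a shift of the jump by $\delta$ requires a fraction $\min(\delta W,1)$. For $\beta<1/2$, the requirement can be met at all frequencies simultaneously as soon as $\delta\le c\,\ell^{-1/(1-2\beta)}$.

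**Remark 3.** For $1/2<\beta<3/4$, frequencies beyond $n^{1/(2m)}$ become relevant. There the sampling noise at a single frequency exceeds the contribution of the jump. Rare large values of the smooth part's transform can then be hidden in the noise. Their cost is quadratic in their size, whereas their effect on the totals is of degree $m$. This is why (4) changes form at $\beta=3/4$ only when $m\ge3$.

## 4 Conclusion

Aggregation does more than blur a splicing point. Over Hölder classes of sufficiently large radius, it costs as much as a known blur when $\beta\ge1$, costs an additional power of $n$ when $1/2<\beta<1$, and leaves only logarithmic accuracy when $\beta<1/2$. A threshold inferred from totals therefore depends heavily on the smoothness assumed for the rest of the density.

The exponent at $\beta=1/2$ and the factor $n^{o(1)}$ for $1/2<\beta<1$ are not determined here. The estimator $\tilde t$ serves to show what is statistically attainable, and no claim is made about its computational cost.

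## A Appendix

Put $F(\omega)=(i\omega-1)\varphi_f(\omega)$. Let $P_g$ be the Taylor polynomial of $g$ at zero of degree $r$, and let $h(x)=\{g(x)-P_g(x)\}e^{-x}\mathbf 1\{x>0\}$. Direct integration gives
$$F=B+R,\qquad B(\omega)=be^{i\omega t}+a(\omega),\qquad R(\omega)=(i\omega-1)\widehat h(\omega), \tag{A1}$$
where $a(\omega)=-d-\sum_{j\le r}g^{(j)}(0)(1-i\omega)^{-j}$.

Define $h_W$ by $\widehat{h_W}(\omega)=\widehat h(\omega)\lambda(\omega/W)$, where $\lambda$ is smooth, supported in $[1/8,8]$ and equal to one on $[1/4,4]$. Also write
$$S_\nu(H;x)=\frac1W\int H(\omega)\chi^{(\nu)}(\omega/W)e^{-i\omega x}d\omega,$$
so that $J_\nu(\varphi_f^m;x,W)=S_\nu(F^m;x)$.

### A.1 Proof of Proposition 1

**Lemma A1.** *Uniformly in $f\in\mathcal F$ and $W\ge1$,*
$$\|h_W\|_{L^\infty}\le CW^{-\beta},\qquad\sup_{[W,2W]}|R|\le CW^{1-\beta},\qquad\frac1W\int_W^{2W}|R|^2\le CW^{1-2\beta}. \tag{A2}$$
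*Moreover, for $x\ge mt-\underline t/2$ and $u=W(x-mt)$,*
$$S_\nu(B^m+mB^{m-1}R;x)=b^m(iu)^\nu\Xi(u)+O(W^{-\beta}). \tag{A3}$$

*Proof.* The function $h$ is $C^r$ on $\mathbb R$, and $\|h^{(r)}(\cdot+y)-h^{(r)}\|_{L^p}\le C|y|^{\beta-r}$ for $p=1,2,\infty$. The function $h_W$ is its convolution with a rescaled Schwartz kernel whose moments all vanish. Taylor's formula thus gives $\|h_W\|_{L^p}\le CW^{-\beta}$. The cases $p=\infty,1,2$ yield the three bounds in (A2), the last by Plancherel's theorem.

For (A3), expand the powers of $B$. The term $b^me^{i\omega mt}$ contributes exactly $b^m(iu)^\nu\Xi(u)$. Each derivative of $v\mapsto a(Wv)$ is bounded on $[1,2]$, uniformly in $W$. Every other term of $B^m$ oscillates like $e^{i\omega kt}$ with $x-kt\ge\underline t/2$, and so contributes $O(W^{-\beta})$ by repeated integration by parts.

A term of $B^{m-1}R$ contributes $W^{-1}\int R(\omega)s(\omega/W)e^{-i\omega y}d\omega$ for some $y$, where $s$ is supported in $[1,2]$ and has bounded derivatives. This equals
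$$\int h_W(z)\,Wk\{W(z-y)\}dz,\qquad k(z)=\int(iv-1/W)s(v)e^{ivz}dv .$$
As $\|k\|_{L^1}\le C$, it is $O(W^{-\beta})$. ∎

For part (i), observe that
$$W^{1/2-m}J_\nu(\Phi_n;x,W)=\frac1n\sum_lW^{1/2}e^{-Y_l}k\{W(Y_l-x)\}, \tag{A4}$$
with $k$ as above for $s=\chi^{(\nu)}$. The summands are $O(n^{1/4})$, and their variance is bounded because $f^{*m}$ is bounded. The summands of $\Phi_n$ are bounded by one. All summands are Lipschitz in $(\omega,x,W)$, with constants polynomial in $n$. Bernstein's inequality and a union bound over a grid of polynomial size prove (i).

For part (ii), (A2) and $\beta\ge1$ give $|F^m-B^m-mB^{m-1}R|\le C|R|^2$ on $[W,2W]$. The average of this bound is $O(W^{1-2\beta})=O(W^{-\beta})$. Now apply (A3). ∎

### A.2 Proof of Proposition 2

Assume $t_1\ge t_0$, and index the quantities in (A1) by $j=0,1$. Put
$$\Lambda_j=B_j^m+mB_j^{m-1}R_j,\qquad\rho=|R_0|+|R_1|,\qquad A=\max(1,\varepsilon W^m)^{1/m}.$$
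On $[W,2W]$,
$$|(F_1^m-F_0^m)-(\Lambda_1-\Lambda_0)|\le C\rho^2A^{m-2}.$$
Where $\rho\le A$, this follows from the binomial formula. Where $\rho>A$, it follows from $|F_1^m-F_0^m|\le CA^m$ and $|\Lambda_j|\le C\rho$.

In addition, $|S_\nu(F_1^m-F_0^m;mt_1)|\le\varepsilon W^{m-1/2}$. Hence (A2) gives $|S_\nu(\Lambda_1-\Lambda_0;mt_1)|\le C\mathcal E$. With $u=mW(t_1-t_0)$, (A3) turns this into
$$|b_1^m-b_0^m\Xi(u)|\le C\mathcal E,\qquad|u|\,|b_0^m\Xi(u)|\le C\mathcal E .$$
If $\mathcal E$ is small, the first inequality bounds $|b_0^m\Xi(u)|$ from below. The second then gives $|u|\le C\mathcal E$. ∎

### A.3 Proof of Proposition 3

**Lemma A2.** *Let $H$ be analytic with $|H|\le1$ in the upper half-plane. For $A\ge1$ and $|u|\le A$,*
$$\int_{-1}^1\ln\frac1{|H(s+i)|}\,ds\le C_A\ln\frac1{|H(u+i)|}.$$

*Proof.* This is a weak Harnack inequality. Unless $H\equiv0$, the Riesz representation writes $-\ln|H|$ as a non-negative harmonic function plus a sum of Green functions. Harnack's inequality handles the harmonic part, and every Green function whose pole is at distance more than $1/2$ from $[-A,A]+i$. For each remaining pole, the integral of the Green function is bounded above and its value at $u+i$ is bounded below. ∎

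Let $\ell\to\infty$ and $K\to\infty$, to be chosen below, and put $W=K\ell$. Let $\psi$ be the convolution of $\mathbf 1_{[-1/2,1/2]}$ with the $N(0,1/\ell)$ density. It is entire, and
$$|\psi(u+i)|\le\sqrt\ell\,\exp\Big\{\frac\ell2-\frac\ell2\big(|u|-\tfrac12\big)_+^2\Big\},\qquad\widehat\psi(v)=\frac{\sin(v/2)}{v/2}e^{-v^2/(2\ell)}.$$
For real $k\in[K,2K]$, define
$$\alpha_j(k)=\frac1\ell\int F_j(\omega)e^{-i\omega t_1}\psi(\omega/\ell-k)\,d\omega .$$

*Step 1: the two coefficients agree up to a root of unity.* By (A1)–(A2), $|\varphi_j(\omega)|\le Cn^{-\beta}$ for $|\omega|>n$. Therefore $|\varphi_0^m-\varphi_1^m|\le n^{-c}$ on the real line. The same bound holds in the upper half-plane, where $\varphi_j$ is analytic and bounded by one.

For each $m$th root of unity $\zeta$, let $H_\zeta(z)=(\varphi_0-\zeta\varphi_1)(\ell k+\ell z)/2$. Then $|H_\zeta|\le1$ and $\prod_\zeta|H_\zeta|\le n^{-c}$. For some $\zeta=\zeta(k)$, the integral in Lemma A2 is thus at least $(2c/m)\ln n$.

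Fix $A\ge1$ so that $\overline t+1/2-(|u|-1/2)^2/2\le-2|u|$ whenever $|u|\ge A$. Lemma A2 gives $|H_\zeta(u+i)|\le n^{-c_1}$ for $|u|\le A$, where $c_1>0$ does not depend on $\ell$ or $k$. Choose $\ell=c_1\ln n/(\overline t+2)$. Moving the contour to $\operatorname{Im}\omega=\ell$ and splitting it at $|u|=A$ yields
$$|\alpha_0(k)-\zeta\alpha_1(k)|\le CW\sqrt\ell\,\big\{e^{\ell(\overline t+1/2)}n^{-c_1}+e^{-2\ell}\big\}\le CWe^{-\ell}. \tag{A5}$$

*Step 2: each coefficient is close to the contribution of the jump.* Here $r=0$, so $a_j$ is constant. It contributes $O\{|\widehat\psi(\ell t_1)|\}=o(1)$ to $\alpha_j(k)$. Replacing $h_j$ by $h_{j,W}$ changes $\alpha_j(k)$ by $O(We^{-c\ell K^2})=o(1)$, since their transforms agree on $[W/4,4W]$. With $\theta=\ell(t_0-t_1)$, we obtain, uniformly in $k$,
$$\alpha_1(k)=b_1+\rho_1(k)+o(1),\qquad\alpha_0(k)=b_0\widehat\psi(\theta)e^{ik\theta}+\rho_0(k)+o(1),$$
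where
$$\rho_j(k)=\int h_{j,W}(t_1+v/\ell)\big\{(ik-1/\ell)\widehat\psi(v)+\widehat\psi{}'(v)\big\}e^{ikv}dv .$$
Both $\widehat\psi$ and $\widehat\psi{}'$ are bounded in $L^2$. By Plancherel's theorem and (A2),
$$\frac1K\int_K^{2K}|\rho_j(k)|^2dk\le CKW^{-2\beta}=C\,\frac{W^{1-2\beta}}\ell. \tag{A6}$$

*Step 3: conclusion.* Take $W=(c_2\ell)^{1/(1-2\beta)}$ if $\beta<1/2$, and $W=e^{\ell/2}$ if $\beta=1/2$. In both cases $K\to\infty$ and (A5) is $o(1)$.

The numbers $b_0\widehat\psi(\theta)$ and $b_1$ are real. Taking the imaginary part of $e^{-ik\theta}\{\alpha_0(k)-\zeta\alpha_1(k)\}$ therefore gives
$$|\sin(mk\theta)|\le m|\sin(k\theta-\arg\zeta)|\le C\{|\rho_0(k)|+|\rho_1(k)|\}+o(1).$$
By (A6), the average of $\sin^2(mk\theta)$ over $[K,2K]$ is below $1/4$ when $c_2$ is small and $n$ is large. For $\theta\ne0$, this average is at least $1/2-1/(2mK|\theta|)$. Hence $|t_1-t_0|\le1/W$. ∎

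### A.4 Proof of Theorem 1

By Proposition 1(i), with probability tending to one,
$$\|\varphi_{\tilde f}^m-\varphi_f^m\|\le\varepsilon:=C\sqrt{\ln n/n}.$$
Parts (iii) and (iv) follow from Proposition 3.

For (ii), apply Proposition 2 with $W=\varepsilon^{-2w}/\ln n$. In the four cases of (4), take $w$ to be, respectively,
$$\frac1{2\beta+2m-1},\qquad\frac1{4\beta+2m-3},\qquad\min(w_a,w_b),\qquad\frac1{2m},$$
where $w_a=2/(12\beta+3)$ and $w_b=1/(12-12\beta)$.

In the first, second and fourth cases, either $m=2$ or $\varepsilon W^m\le1$. Up to a power of $\ln n$, the ratio $\mathcal E/W$ is then at most
$$n^{-(1+\beta)w}+n^{-2\beta w}+n^{(m-3/2)w-1/2}\le3n^{-\kappa}.$$
Since $\kappa>w$, also $\mathcal E\to0$.

In the third case, $1/6\le w\le1/5$ and $\kappa=(2\beta-1)w+1/6$. Moreover,
$$\mathcal E\le C\big(W^{1-2\beta}+W^{2-2\beta}\varepsilon^{1/3}+\varepsilon W^{5/2}\big).$$
This tends to zero because $w\le w_b$ and $w\le1/5$. After division by $W$, each term is at most $n^{-\kappa}(\ln n)^C$. The first uses $w\ge1/6$ and the last uses $w\le w_a$. This proves (ii).

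For (i), let $W$ be as in (2). By (ii), $\tilde u=mW(\tilde t-t)=o_p(1)$. Put
$$N_\nu(u)=J_\nu(\Phi_n-\varphi_f^m;mt+u/W,W).$$
By (A4), $N_\nu(u)$ and $N_\nu'(u)$ have second moments $O(W^{2m-1}/n)=O(W^{-2\beta})$. Thus
$$\sup_{|u|\le1}|N_\nu(u)|\le|N_\nu(0)|+\int_{-1}^1|N_\nu'|=O_p(W^{-\beta}).$$
By Proposition 1(ii), the ratio in (2) equals $i\tilde u+O_p(W^{-\beta})$. Therefore $\hat t-t=O_p(W^{-1-\beta})$. ∎

### A.5 Proof of Theorem 2

Let $t_*$ be the midpoint of $I_0$, fix $x_*>\overline t$, and put $\alpha=\max(1-\beta,1/2)$. Choose a probability density
$$f_*(x)=b_*(x)(1+\mathbf 1\{x<t_*\}),$$
where $b_*\ge0$ is a Gevrey function of order $1/\alpha$ on $\mathbb R$, is positive exactly on $(0,x_*)$, and equals a constant $d\ge d_*$ near $t_*$. A narrow plateau plus a small multiple of a wide bump will do. The derivative of $f_*$ is a point mass plus a compactly supported Gevrey function, so
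$$i\omega\widehat{f_*}(\omega)=de^{i\omega t_*}+O(e^{-c|\omega|^\alpha}). \tag{A7}$$
Set $L_0=1+\|f_*-d\mathbf 1_{[0,t_*)}\|_\beta$, with the norm taken on $[0,\infty)$, and write $p_*=f_*^{*m}$.

Fix $s_0>0$ with $[t_*-2s_0,t_*+2s_0]\subset(0,x_*)$. Call a density *admissible* if it is at least $f_*/2$ and equals $f_*$ outside this interval. For admissible $f$, the density $f^{*m}$ is at least $2^{-m}p_*$ and equals $p_*$ outside
$$I_*=[t_*-2s_0,\ (m-1)x_*+t_*+2s_0].$$
The density $p_*$ is bounded below on $I_*$. Hence any two densities $p,q\ge2^{-m}p_*$ that agree outside $I_*$ satisfy, by the Hellinger bound on total variation,
$$\mathrm{TV}(p^{\otimes n},q^{\otimes n})\le C\sqrt n\,\|p-q\|_{L^2}. \tag{A8}$$

In each part we construct two priors on $\mathcal F$, with splicing points $t_*$ and $t_*+\delta$, whose sample laws are within $1/2$ in total variation. The usual reduction to testing then proves the assertion with $\delta_n=\delta/2$.

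#### A.5.1 Proof of (i)

Let $k$ be a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,m$. Put $W=n^{1/(2\beta+2m-1)}$, $\delta=cW^{-1-\beta}$ and $\iota=d\mathbf 1_{[t_*,t_*+\delta)}$. Take
$$f_0=f_*,\qquad f_1=f_*+\iota-\iota*Wk(W\cdot).$$
The last term has Hölder norm $O(\delta W^{1+\beta})$. For small $c$, therefore, $f_1$ is admissible and belongs to $\mathcal F$.

We have $|\widehat{f_1}-\widehat{f_0}|\le C\delta\min(1,|\omega/W|^m)$ and $|\widehat{f_j}|\le C/(1+|\omega|)$. It follows that
$$\|f_1^{*m}-f_0^{*m}\|_{L^2}^2\le C\delta^2W^{3-2m}=Cc^2/n,$$
and (A8) completes the proof. ∎

#### A.5.2 From spectra to densities

From now on $\beta<1$ and $\delta\to0$. Put $\tau_j(\omega)=e^{ij\delta\omega}$ for $j=0,1$, and $\zeta=e^{2\pi i/m}$. For functions $E$ and $\Theta$, define $\check E$, $v_E$ and $\varrho[\Theta]$ by
$$\check E(x)=\int E(\omega)e^{-i\omega x}d\omega,\qquad\widehat{v_E}=\frac{de^{i\omega t_*}}{i\omega}E,\qquad\widehat{\varrho[\Theta]}=\Big(\frac{de^{i\omega t_*}}{i\omega}\Big)^m(\Theta-1).$$
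Fourier inversion gives
$$\|v_E\|_\beta\le C\int|E(\omega)|\frac{1+|\omega|^\beta}{|\omega|}d\omega. \tag{A9}$$
If $E$ is supported in $[W/4,4W]$ with $W\ge1$, then also
$$\|v_E\|_\beta\le CW^{\beta-1}\|\check E\|_{L^\infty}. \tag{A10}$$
Indeed, $v_E$ is then a translate of the convolution of $\check E$ with a kernel of $L^1$ norm $O(1/W)$, whose derivative has $L^1$ norm $O(1)$.

**Lemma A3.** *Let $Z$ be a $C^2$ function with $Z(-\omega)=\overline{Z(\omega)}$ and $Z=1$ on $[-W_1,W_1]$, where $W_1^\alpha/\ln n\to\infty$. Suppose that $E=Z-\tau_j$ has compact support and that*
$$\|v_E\|_\beta\le c_0,\qquad|\check E(x)|\le n^{-1}|x|^{-3}\ \text{ for }|x|\ge s_0, \tag{A11}$$
*where $c_0$ is a sufficiently small constant. Then, for large $n$, there is an admissible $f\in\mathcal F$ with splicing point $t_*+j\delta$ and*
$$\|f^{*m}-p_*-\varrho[Z^m]\|_{L^2}\le C/n .$$

*Proof.* The function $v_E$ is real, vanishes at infinity and has derivative $-d\check E(x-t_*)/(2\pi)$. Thus $|v_E(x)|\le Cn^{-1}|x-t_*|^{-2}$ for $|x-t_*|\ge s_0$. With $\iota=d\mathbf 1_{[t_*,t_*+\delta)}$, the function $f_*+j\iota+v_E$ has transform
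$$G=\widehat{f_*}+de^{i\omega t_*}(Z-1)/(i\omega),$$
and hence has integral one.

Let $\vartheta\ge0$ be a smooth cutoff that equals one within distance $s_0$ of $t_*$ and vanishes beyond distance $2s_0$. Put $f=f_*+j\iota+\vartheta(v_E-c_n)$, where $c_n=O(1/n)$ restores the integral. For small $c_0$, this density is admissible and belongs to $\mathcal F$.

Furthermore, $\widehat f-G$ is $O(1/n)$ in both $L^2$ and $L^\infty$, so $\|\widehat f^{\,m}-G^m\|_{L^2}\le C/n$. For $|\omega|\le W_1$ we have $G=\widehat{f_*}$. For $|\omega|>W_1$, (A7) allows us to replace $G$ by $de^{i\omega t_*}Z/(i\omega)$ and $\widehat{f_*}$ by $de^{i\omega t_*}/(i\omega)$, with error $O(1/n)$ in both norms. ∎

The two remaining constructions share a frame. Take an even function $\psi\ge0$, supported in $[-1,1]$, whose integer translates sum to one. Given $\ell$ and integers $K_1<K_2$, put
$$\psi_k(\omega)=\psi(\omega/\ell-k),\qquad\Psi_-=\sum_{|k|\le K_1-2}\psi_k,\qquad\Psi_+=\sum_{k>K_2}\psi_k .$$
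The indices $k$ are called sites. Note that $\psi_k\psi_{k'}=0$ when $|k-k'|\ge2$. For $\omega\ge0$, let
$$Z_j=\Psi_-+H_j+\tau_j\Psi_+, \tag{A12}$$
where $H_j$ will be supported in $[(K_1-1)\ell,K_2\ell]$. Extend $Z_j$ by conjugate symmetry, and put $W_1=(K_1-2)\ell$.

#### A.5.3 Proof of (iii)

The aim is to find two multipliers with disjoint supports, each of which leaves a jump unchanged up to a Hölder function.

**Lemma A4 (Spencer, 1985).** *Given $M\ge N$ real linear forms in $N$ variables with coefficients in $[-1,1]$, there is a point of $\{-1,1\}^N$ at which every form has modulus at most $C\sqrt{N\ln(2M/N)}$.*

**Lemma A5.** *Let $K_1<K_2$ be powers of two. For $K=K_1,2K_1,\dots,K_2/2$, let $Q_K$ be a power of two with $4\le Q_K\le K$. There are sequences $y_k,z_k\in[0,K_2]$, indexed by $K_1\le k<K_2$, such that $y_kz_{k'}=0$ whenever $|k-k'|\le1$, and*
$$y-1=\sum_Ky^K,\qquad z-1=\sum_KQ_Kz^K .$$
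*Here $y^K$ and $z^K$ are supported in $[K-1,2K]$ and satisfy*
$$\sup_x\Big|\sum_ky_k^Ke^{ikx}\Big|+\sup_x\Big|\sum_kz_k^Ke^{ikx}\Big|\le C\sqrt{K/Q_K}\,(\ln Q_K)^{3/2}.$$

*Proof.* Divide each block $[K,2K)$ into consecutive groups of $Q_K$ sites, and number all groups from left to right. Mark one site in each group, uniformly and independently.

For $k\in[K,2K)$, let $z_k$ equal $Q_K$ if $k$ is marked and zero otherwise. Let $y_k$ be the indicator that none of $k-1,k,k+1$ is marked, divided by the probability of that event. This probability is at least $1/4$. Both sequences have mean one, and they have the required separation.

We now fix the binary digits of the marked positions in rounds, first for odd groups and then for even groups. In one round, we fix one digit in each group of the given parity in one block $[K,2K)$. Each $y_k$ and each $z_k$ depends on at most one group of each parity. The conditional mean of the pair $(y,z/Q_K)$ therefore changes by $\sum_\gamma\epsilon_\gamma v_\gamma$, where $\epsilon_\gamma=\pm1$ encodes the digit in group $\gamma$. The vector $v_\gamma$ is supported in $[K-1,2K]$. Its absolute entries have bounded sum, because moving one mark changes boundedly many entries by bounded amounts.

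The associated trigonometric polynomials have degree at most $2K$. By Bernstein's derivative inequality, their suprema are at most twice their maxima over $16K$ equally spaced points. Apply Lemma A4 to the real and imaginary parts at these points, with $M=64K$ and $N=K/Q_K$, adding zero coefficients if necessary. The digits can be chosen so that both polynomials are $O\{\sqrt{(K/Q_K)\ln Q_K}\}$. Each block needs at most $2\log_2Q_K$ rounds. Summing its increments defines $y^K$ and $z^K$. ∎

Let $q=\lceil5\ln n\rceil$, $\ell=8eq/s_0$ and $\delta=c\,\ell^{-1/(1-2\beta)}$. Let $\psi$ be the convolution of $\mathbf 1_{[-1/2,1/2]}$ with $q$ uniform densities on $[-1/(4q),1/(4q)]$. Then
$$|\widehat\psi(v)|\le\min\{1,(4q/|v|)^q\}.$$
Choose powers of two with $K_1^2\asymp1/(\delta\ell)$ and $K_2\asymp n/\ell$, and put $Q_K=\max(4,K_1^2/K)$. Then
$$Q_K\min(1,\delta\ell K)\le C. \tag{A13}$$
Also $W_1^\alpha\asymp\ell^{(1-\beta)^2/(1-2\beta)}$, which grows faster than $\ln n$.

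With the sequences of Lemma A5, define
$$U=\sum y_k\psi_k,\qquad V=\sum z_k\psi_k,\qquad D=\frac{\tau_1-1}{\zeta-1},\qquad H_j=U(1-D)+\zeta^jVD .$$
Since $UV=0$, we have $H_0^m=H_1^m$. Hence $Z_0^m=Z_1^m$ on $|\omega|\le K_2\ell$, and
$$\|\varrho[Z_1^m]-\varrho[Z_0^m]\|_{L^2}^2\le Cn^{1-2m}. \tag{A14}$$

It remains to check (A11). Put $\Psi=\sum_{K_1\le k<K_2}\psi_k$. The identity $1-D+\zeta^jD=\tau_j$ gives, for $\omega\ge0$,
$$E=Z_j-\tau_j=(1-\tau_j)\Psi_--\tau_j(\psi_{K_1-1}+\psi_{K_2})+(U-\Psi)(1-D)+\zeta^j(V-\Psi)D .$$
By (A9), the first two terms contribute $O(\delta W_1^{1+\beta}+\ell W_1^{\beta-1})=O(\ell^\beta K_1^{\beta-1})$ to $\|v_E\|_\beta$.

Split the last two terms into blocks as in Lemma A5. Multiplication by $D$ corresponds to a difference with step $\delta$. On block $K$, Bernstein's derivative inequality shows that this multiplies the supremum of the transform by at most $C\min(1,\delta\ell K)$. By (A10) and (A13), the last two terms thus contribute at most
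$$C\sum_K\frac{(\ell K)^\beta(\ln Q_K)^{3/2}}{\sqrt{KQ_K}}\le C\ell^\beta K_1^{2\beta-1}\asymp\sqrt{\ell\,\delta^{1-2\beta}} .$$
The sum is dominated by the terms with $K\asymp K_1^2$, because $0<\beta<1/2$. The first condition in (A11) therefore holds for small $c$.

Finally, $E$ is a combination of $O(n/\ell)$ functions $\psi_k$ and $\tau_1\psi_k$, with coefficients $O(n)$. For $|x|\ge s_0$, it follows that
$$|\check E(x)|\le Cn^2\{8q/(\ell|x|)\}^q\le Cn^{-3}(s_0/|x|)^q .$$
This gives the second condition. Lemma A3, (A14) and (A8) produce two densities whose sample laws have total variation distance tending to zero. ∎

#### A.5.4 Proof of (ii)

**Lemma A6.** *For every integer $N\ge1$ there is $C$ with the following property. For $M\ge1$ and $\theta\in(-\pi,\pi]$, there are finitely supported laws $\mu_0,\mu_1$ on $\mathbb C$ with equal moments of order at most $N$ in $(\operatorname{Re}u,\operatorname{Im}u)$. The law $\mu_j$ gives mass at least $1-C|\theta|/M$ to $e^{ij\theta}$, and its remaining mass lies in the disc $|u-Me^{i\theta/2}|\le M/10$.*

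*Proof.* Fix nodes $\xi_\nu$ in the disc $|\xi-1|\le1/10$ that are unisolvent for polynomials of degree $N$ in two real variables. Let $L_\nu$ be their Lagrange basis, and put $c_\nu=L_\nu(e^{i\theta/2}/M)-L_\nu(e^{-i\theta/2}/M)$. Then $\sum c_\nu=0$ and $\sum|c_\nu|\le C|\theta|/M$. Every polynomial $P$ of degree at most $N$ satisfies
$$P(e^{i\theta})-P(1)=\sum_\nu c_\nu P(Me^{i\theta/2}\xi_\nu).$$
For $\mu_0$, put mass one at $1$ and masses $c_\nu^+$ at the points $Me^{i\theta/2}\xi_\nu$. For $\mu_1$, put mass one at $e^{i\theta}$ and masses $c_\nu^-$ at the same points. Divide both by their common total mass. ∎

*Step 1: exponents.* It suffices to treat $\delta=n^{-\kappa'}$ for every $\kappa'\in(\kappa,1/2)$. Put
$$w_2=\min\Big\{\frac{1-2\kappa'}{2m-3},\frac1{2m-1}\Big\}.$$
We claim that, for $0\le v\le w_2$,
$$\min(v-\kappa',0)<(1-2\beta)v+(1-2/m)(mv-1/2)_+ . \tag{A15}$$

- In the second case of (4), $w_2<1/(4\beta+2m-3)$. Hence $2\beta v<\kappa$, which gives the claim.
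- In the fourth case, the right-hand side is at least $v-\beta/m$, because $m-2\ge2\beta$.
- In the third case, recall that $\kappa=(2\beta-1)w+1/6\ge\beta/3$, where $w=\min(w_a,w_b)$. This settles $v\le1/6$. For $v>1/6$, the right-hand side is $(2-2\beta)v-1/6$, which is at least $v-\kappa$ when $v\le w$. If $w=w_a$, then $w_2<w$ and nothing remains. If $w=w_b$, the right-hand side is positive for $v>w$.

We also have
$$(2\beta-1)w_2<\beta w_2<\frac1{2m}<\kappa. \tag{A16}$$
For the middle inequality, use $w_2\le1/(2m-1)$ when $\beta<3/4$, and $w_2<1/(2m)$ otherwise.

By continuity, there is $\gamma>0$ such that (A15) holds with margin $\gamma$ on $[0,w_2+\gamma]$, and $\gamma<\kappa-(2\beta-1)w_2$. Take $\eta\in(0,\gamma/4)$ sufficiently small, and put
$$\ell=n^\eta,\quad W_1\asymp\ell^{2/(1-\beta)},\quad W_2:=K_2\ell\asymp n^{w_2+\eta},\quad\omega_k=k\ell,$$
$$A_k=\max\Big(1,\frac{\omega_k^m}{\ell\sqrt n}\Big)^{1/m},\qquad\pi_k=n^{-\gamma/2}\omega_k^{1-2\beta}.$$
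Then $\pi_k\to0$ uniformly, and for $K_1-1\le k\le K_2$,
$$\min(\delta\omega_k,1)A_k^{2-m}+\delta\ell\le C\pi_k. \tag{A17}$$
The definition of $w_2$ also gives
$$\int_{W_2}^\infty\min(\delta\omega,1)^2\omega^{-2m}d\omega=o(1/n). \tag{A18}$$

*Step 2: the priors.* Take $\psi(x)=e^{-1/(1-x)}/\{e^{-1/x}+e^{-1/(1-x)}\}$ on $(0,1)$, extended evenly and continuously, with support $[-1,1]$. For $s\ge1$ and $0<\epsilon<1$, it satisfies
$$|\psi^{(s)}|\le C_{s,\epsilon}\{\psi(1-\psi)\}^{1-\epsilon}. \tag{A19}$$

Let $\theta_k\in(-\pi,\pi]$ equal $m\delta\omega_k$ modulo $2\pi$. Call the cell $[\omega_k,\omega_{k+1}]$ *regular* if $\theta_{k+1}=\theta_k+m\delta\ell$. Call a site $k\in[K_1,K_2)$ *live* if both adjacent cells are regular.

Under prior $j$, draw independent variables $u_k$ for $K_1-1\le k\le K_2$. If $A_k=1$, put $u_k=1$. Otherwise draw $u_k$ from the law $\mu_j$ of Lemma A6, with $M=A_k^m$, $\theta=\theta_k$ and $N=\lceil4/\eta\rceil$. Put $\Gamma=\sum u_k\psi_k$. On regular cells between these sites, define
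$$G_j=\tau_j\,(\tau_j^{-m}\Gamma)^{1/m},$$
with the principal root.

This root is well defined. By (A17), $\delta\omega_k=o(1)$ wherever $A_k$ is bounded. Consequently, on a regular cell, the numbers $1$, $\tau_j^{-m}u_k$ and $\tau_j^{-m}u_{k+1}$ lie in a sector of opening less than $2\pi/3$. In particular,
$$|\Gamma|\ge c(|u_k|\psi_k+|u_{k+1}|\psi_{k+1})\ge c .$$
Together with (A19), this gives $|\Gamma^{(s)}|\le C_{s,\epsilon}n^\epsilon\ell^{-s}|\Gamma|$. The chain rule, with $\epsilon$ small depending on $s$, then yields $|G_j^{(s)}|\le C_sn^2\ell^{-s}$.

On cell $k$ we have $|G_j|\le CA_k$. When $A_k>1$, the variable $u_k$ differs from $e^{ij\theta_k}$ with probability at most $C\min(\delta\omega_k,1)A_k^{-m}$. If no such exception occurs at either endpoint, then $|G_j-\tau_j|\le C\pi_k$. By (A17), therefore,
$$\mathbb E|G_j-\tau_j|+\mathbb E|G_j-\tau_j|^2\le C\pi_k. \tag{A20}$$
Define deterministic functions $D_0,D_1$ by the two equations
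$$D_0+\zeta^jD_1=\tau_j-\mathbb EG_j,\qquad j=0,1,$$
where $\mathbb EG_j$ is taken under prior $j$. Both are $O(\pi_k)$ on cell $k$.

Independently of the $u_k$, give each site an independent label $0$, $1$ or $*$, with probabilities $\pi_k$, $\pi_k$ and $1-2\pi_k$. For live $k$, consider the events that the labels at $(k-1,k,k+1)$ are $(*,*,*)$, $(*,0,*)$ and $(*,1,*)$. Let $y_k$, $z_{0k}$ and $z_{1k}$ be their respective indicators, each divided by its expectation. Summing over live sites, put
$$U=\sum y_k\psi_k,\qquad V_a=\sum z_{ak}\psi_k,\qquad H_j=UG_j+V_0D_0+\zeta^jV_1D_1 .$$
The functions $U,V_0,V_1$ have pairwise product zero. They vanish with all derivatives on irregular cells, where we set $H_j=0$. Thus $H_j$ is smooth, and
$$\mathbb EH_j=\tau_j\sum_{k\text{ live}}\psi_k,\qquad H_j^m=U^m\Gamma+(V_0D_0)^m+(V_1D_1)^m. \tag{A21}$$
Define $Z_j$ by (A12).

*Step 3: membership in $\mathcal F$.* The function $E=Z_j-\tau_j$ is supported in $[-n,n]$ and satisfies $|E^{(s)}|\le C_sn^3\ell^{-s}$ for every $s$. Integration by parts gives the second condition in (A11).

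By (A21), $\mathbb EE$ consists of $(1-\tau_j)\Psi_-$ and of the terms $-\tau_j\psi_k$ at the sites in $[K_1-1,K_2]$ that are not live. Irregular cells lie near odd multiples of $\pi/(m\delta)$. Therefore (A9) and (A16) give, for small $\eta$,
$$\|v_{\mathbb EE}\|_\beta\le C\big(\delta W_1^{1+\beta}+\ell W_1^{\beta-1}+\delta\ell W_2^\beta\big)\to0 .$$

Split $E-\mathbb EE$ by a smooth dyadic partition of unity. Consider the piece $E_W$ at frequencies $\omega_k\asymp W$. Its transform $\check E_W(x)$ is a sum of $O(W/\ell)$ centered cell integrals, and those with indices congruent modulo four are independent. Each is $O(\ell A_k)$. By (A20) and the bounds on $D_0,D_1$, each has variance $O(\ell^2\pi_k)$.

Apply Bernstein's probability inequality on a polynomial grid in $|x|\le s_0$, and use integration by parts for $|x|>s_0$. With probability tending to one, all pieces satisfy
$$\|\check E_W\|_{L^\infty}\le C\ln n\,\big(\sqrt{W\ell\pi_k}+\ell A_k\big).$$
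By (A10) and $A_k\le\max(1,\omega_kn^{-1/(2m)})$, their total contribution to $\|v_E\|_\beta$ is at most
$$C(\ln n)^2\big\{\sqrt\ell\,n^{-\gamma/4}+\ell W_1^{\beta-1}+\ell W_2^\beta n^{-1/(2m)}\big\}.$$
By (A16), this tends to zero for small $\eta$. On an event of prior probability tending to one, Lemma A3 thus supplies an admissible $f_j\in\mathcal F$ with splicing point $t_*+j\delta$.

*Step 4: the sample laws are close.* For $\omega\ge0$, put
$$\Theta=\Psi_-^m+U^m\Gamma+(V_0D_0)^m+(V_1D_1)^m+\Psi_+^m,$$
and extend it by conjugate symmetry. Under both priors, $\Theta$ is the same function of the labels and the $u_k$. It is affine in the real and imaginary parts of the $u_k$. By (A21), $Z_j^m-\Theta=(\tau_j^m-1)\Psi_+^m$ for $\omega\ge0$.

Let $\Pi$ be the orthogonal projection onto functions supported in $I_*$ with integral zero, and put $q=p_*+\Pi\varrho[\Theta]$. Whenever each $u_k$ lies in the support of either of its two laws,
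$$\|\Pi\varrho[\Theta]\|_{L^\infty}\le C\big(W_1^{1-m}+W_2n^{-1/2}\big)\to0 .$$
Hence $q$ is always a density, and $q\ge p_*/2$. The projection $\Pi$ fixes $f_j^{*m}-p_*$, so Lemma A3 and (A18) give $\|f_j^{*m}-q\|_{L^2}=o(n^{-1/2})$ on the event of Step 3. By (A8), it suffices to compare the two mixtures of $q^{\otimes n}$.

Switch the laws of the $u_k$ from prior 0 to prior 1 one site at a time, conditioning on all other variables. Let $q_0$ correspond to one fixed possible value of $u_k$, and write $q=q_0(1+\Delta)$. Then $\Delta$ is affine in $(\operatorname{Re}u_k,\operatorname{Im}u_k)$, has mean zero under $q_0$, and satisfies
$$\int\Delta^2q_0\le C\ell A_k^{2m}\omega_k^{-2m}=C/(n\ell)$$
at every site where the laws differ.

Expand $\prod_l\{1+\Delta(Y_l)\}$. Terms with at most $N$ factors have the same average under $\mu_0$ and $\mu_1$. By orthogonality, the remaining terms have squared $L^2(q_0^{\otimes n})$ norm at most
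$$\sum_{s>N}\binom ns\Big(\frac C{n\ell}\Big)^s=O(\ell^{-N})=O(n^{-4}).$$
Each switch therefore costs $O(n^{-2})$ in total variation, and there are fewer than $n$ switches. Conditioning the priors on the event of Step 3 adds $o(1)$. The two sample laws thus have total variation distance tending to zero. ∎

## References

[1] Alaifari, R., I. Daubechies, P. Grohs, and R. Yin (2019): "Stable Phase Retrieval in Infinite Dimensions," *Foundations of Computational Mathematics*, 19, 869–900.

[2] Buchmann, B., and R. Grübel (2003): "Decompounding: An Estimation Problem for Poisson Random Sums," *Annals of Statistics*, 31, 1054–1074.

[3] Chernoff, H., and H. Rubin (1956): "The Estimation of the Location of a Discontinuity in Density," *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, 1, 19–37.

[4] Chu, C. K., and P. E. Cheng (1996): "Estimation of Jump Points and Jump Values of a Density Function," *Statistica Sinica*, 6, 79–95.

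[5] Duval, C., and J. Kappus (2017): "Nonparametric Adaptive Estimation for Grouped Data," *Journal of Statistical Planning and Inference*, 182, 12–28.

[6] Feller, W. (1971): *An Introduction to Probability Theory and Its Applications*, Volume II, 2nd Edition. New York: Wiley.

[7] Funke, B., and M. Hirukawa (2025a): "Nonparametric Estimation of Splicing Points in Skewed Cost Distributions: A Kernel-Based Approach," *Journal of Nonparametric Statistics*.

[8] Funke, B., and M. Hirukawa (2025b): "Nonparametric Estimation of Splicing Points in Actuarial Loss Distributions via Data Transformation," manuscript, May 2025.

[9] Goldenshluger, A., A. Tsybakov, and A. Zeevi (2006): "Optimal Change-Point Estimation from Indirect Observations," *Annals of Statistics*, 34, 350–372.

[10] Klugman, S. A., H. H. Panjer, and G. E. Willmot (2019): *Loss Models: From Data to Decisions*, 5th Edition. Hoboken, NJ: Wiley.

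[11] Lepski, O., A. Nemirovski, and V. Spokoiny (1999): "On Estimation of the $L_r$ Norm of a Regression Function," *Probability Theory and Related Fields*, 113, 221–253.

[12] Linton, O., and Y.-J. Whang (2002): "Nonparametric Estimation with Aggregated Data," *Econometric Theory*, 18, 420–468.

[13] Meister, A. (2007): "Optimal Convergence Rates for Density Estimation from Grouped Data," *Statistics & Probability Letters*, 77, 1091–1097.

[14] Neumann, M. H. (1997): "Optimal Change-Point Estimation in Inverse Problems," *Scandinavian Journal of Statistics*, 24, 503–521.

[15] Reynkens, T., R. Verbelen, J. Beirlant, and K. Antonio (2017): "Modelling Censored Losses Using Splicing: A Global Fit Strategy with Mixed Erlang and Extreme Value Distributions," *Insurance: Mathematics and Economics*, 77, 65–77.

[16] Spencer, J. (1985): "Six Standard Deviations Suffice," *Transactions of the American Mathematical Society*, 289, 679–706.
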